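# One Rényi Differentially Private Release for Every Regularizer: The Optimal Rate for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A private algorithm for regularized empirical risk minimization normally has to be run again, at a new privacy cost, whenever the regularizer changes. We determine the cost of accessing the data once and choosing regularizers afterwards. Consider $n$ records in the unit ball of $\mathbb R^p$ under $(\alpha,\alpha\rho)$-Rényi differential privacy for all orders $\alpha$, and let $\gamma=\sqrt p/(n\sqrt\rho)$ be the optimal rate for a single convex problem. We construct a synthetic dataset that gives excess risk $\tilde O(\sqrt\gamma)$ simultaneously for all norm-bounded linear models with a Lipschitz loss and all regularizers, convex or not. This needs a factor of $p$ fewer records than private multiplicative weights over a net of models.

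The rate is optimal up to logarithms once $p$ is at least polylogarithmic in $1/\gamma$. This holds already for the support vector machine with weighted $L_1$ penalties, and also under approximate differential privacy. In high dimension the rate is exactly $\Theta(\sqrt\gamma)$. For logistic regression with coefficient norm at most $R$, the optimal exponent of $\gamma$ is $1/2+\Theta(1/R)$. The results concern sample complexity; the mechanism does not run in polynomial time.

## 1 Introduction

Much of the work on private model fitting concerns problems of the form

$$
\min_{x\in\Theta}\;F(x,D)+h(x),\qquad F(x,D)=\frac1n\sum_{i=1}^n\varphi\big(l_i\langle x,s_i\rangle\big). \tag{1}
$$

Here $s_i$ is a feature vector, $l_i$ is a label, $\varphi$ is a loss such as the logistic or hinge loss, and $h$ is a regularizer.

Chen and Lee [1] solve (1) with private versions of ADMM, which treat $F$ and $h$ in separate steps. They observe that the step for $h$ never touches the data, so their privacy guarantee is the same for every regularizer. Each run nevertheless serves only one regularizer. As they point out, even the coefficient of an $L_1$ penalty cannot be tuned for free, and their experiments fix two values in advance. An analyst who is selecting features would like to compare many penalties, penalty weights and subsets of features.

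This paper asks whether the separation of data and regularizer can be made complete. A curator publishes one private summary. Anyone may then solve (1) from the summary, for any $h$ and as often as desired. How large must the worst excess risk be?

A single convex problem can be solved with excess risk of order $\gamma=\sqrt p/(n\sqrt\rho)$, where $\rho$ is the privacy parameter [3]. We show that all problems together cost $\sqrt\gamma$. Equivalently, about $\sqrt p/(\zeta^2\sqrt\rho)$ records are necessary and sufficient for error $\zeta$.

The upper bound comes from a cancellation. Ignoring logarithms and $\rho$, private multiplicative weights answers $e^K$ bounded queries on $p$-dimensional records to accuracy $a$ using $\sqrt p\,K/a^2$ records. A net of models has $K\approx p$. Instead of using a net, we split the loss into dyadic scales. The piece at scale $\tau$ has height about $\tau$, so it needs only relative accuracy $a=\zeta/\tau$. This piece is also an exact average of sign-valued tests, whose law has relative entropy $O(\tau^{-2})$ from one fixed distribution. It therefore behaves like a query class with $K=\tau^{-2}$. The powers of $\tau$ cancel, and every scale costs $\sqrt p/\zeta^2$.

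The contributions are as follows. Write $L=\log(e/\gamma)$.

- We release a weighted synthetic dataset that preserves every Lipschitz function of every one-dimensional projection of the data up to $O(\sqrt\gamma\,L^{3/2})$ (Theorem 2). This controls (1) for all losses and regularizers at once.
- When $p\ge5L^6/\gamma$, we remove the logarithms and prove a lower bound that matches up to a constant (Theorems 3 and 4).
- Whenever $p\ge CL^4$, we prove a lower bound of $\Omega(\sqrt\gamma/L^3)$ for the hinge loss with weighted $L_1$ penalties. It applies to Rényi privacy of order two and to approximate differential privacy (Theorem 5).
- For the two models tested in [1], the optimal exponent of $\gamma$ is $1/2$ for the huberized SVM and $1/2+\Theta(1/R)$ for logistic regression on a ball of radius $R$ (Theorem 6).

Section 2 reviews earlier work and Section 3 gives background. Section 4 presents the algorithms, Section 5 proves their optimality, and Section 6 concludes.

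## 2 Related Work

Private empirical risk minimization for one objective is well studied [2, 3]. There are refinements for structured constraints [4], composite objectives [1, 5] and support recovery [6]. Private selection [7, 8] tunes hyperparameters cheaply, but it returns the best candidate under one specified score and does not release the others.

Answering many problems at once is a form of query release. Private multiplicative weights [9, 10] and the net mechanism [11] can be applied to the queries $F(x,D)$, $x\in\Theta$. Ullman [12] answers many convex minimization queries interactively; see also [13]. The table lists the sample sizes that these methods give for error $\zeta$ when records range over the unit ball. Privacy parameters and logarithms are omitted.

| Method | Problems answered | Records |
|---|---|---|
| Multiplicative weights on a net [9, 10] | all regularizers | $p^{3/2}/\zeta^2$ |
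| Net mechanism [11], with a Rademacher sampling bound | all regularizers | $p/\zeta^3$ |
| Ullman [12] | $k$ convex problems | $(p+\sqrt p\log k)/\zeta^2$ |
| Ullman [12] | $k$ unconstrained, unregularized linear models | $\sqrt p/\zeta^3+\sqrt p\log k/\zeta^2$ |
| This paper | all regularizers and all Lipschitz losses | $\sqrt p/\zeta^2$ |

For unstructured queries, the multiplicative weights bound is tight [14]. The improvement must therefore use the geometry of linear models.

Private synthetic data has also been studied in Wasserstein distance, where the rate is $n^{-1/p}$ [15], for functions of a few coordinates [16], and for linear models trained on marginal-preserving data [17]. The metric used here is the max-sliced Wasserstein distance [18].

Several of our tools are known.

- The reduction from query release to repeated selection of a distinguishing query is from [10, 19].
- Shifting a Gaussian prior is the PAC-Bayes margin argument [20]. Random projections play a similar role in private margin methods [11, 21].
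- Chaining over the data universe, rather than over the loss, appears in [22].
- The noisy covariance step is from [23], and perturbing a polynomial approximation of the loss is from [24].
- Theorem 5 follows the plan of [25], which combines fingerprinting and reconstruction for marginal queries. It uses a fingerprinting identity from [26].

The new ingredients are the multiscale representation in Lemmas 4 and 5 and the hard instances for regularized linear models.

## 3 Preliminaries

Datasets are *neighboring* if they differ in one record. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants. Throughout,

$$
\gamma=\frac{\sqrt p}{n\sqrt\rho}\le\frac12,\qquad L=\log(e/\gamma).
$$

### 3.1 Rényi Differential Privacy

**Definition 1** ([27, 28]). A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if the Rényi divergence of order $\alpha$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\epsilon$ for all neighbors $D,D'$. It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$. It is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in A]\le e^\epsilon\Pr[\mathcal M(D')\in A]+\delta$ for all neighbors and all events $A$.

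**Lemma 1** ([27, 28]).

1. Adding $N(0,\sigma^2I)$ to a query of $L_2$ sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
2. An $(\epsilon,0)$-DP mechanism is $\epsilon^2/2$-zCDP.
3. The zCDP parameters add under adaptive composition and are preserved by post-processing.
4. If $\mathcal M$ is $\rho$-zCDP and $D,D'$ differ in $m$ records, then $\mathrm{KL}(\mathcal M(D)\|\mathcal M(D'))\le\rho m^2$.
5. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

### 3.2 Regularized Empirical Risk Minimization

We absorb the label $l_i\in\{\pm1\}$ into $s_i$, so a record is a vector with $\|s_i\|\le1$. The loss $\varphi$ is $1$-Lipschitz, and $\Theta=\{x:\|x\|\le R\}$. We identify a dataset with its empirical distribution and write $F(x,P)=\int\varphi(\langle x,s\rangle)\,dP(s)$.

A *regularizer* is a lower semicontinuous function $h:\Theta\to\mathbb R\cup\{\infty\}$ that is finite somewhere. Examples are the $L_1$ and nuclear norms with any coefficient, SCAD, MCP, and restrictions to subsets of features.

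**Definition 2.** A *release* consists of a mechanism that outputs a summary $\omega$, and a data-independent decoder $\hat x(\omega,h)\in\Theta$. Its error is

$$
\operatorname{err}(\omega,D)=\sup_h\Big[F(\hat x(\omega,h),D)+h(\hat x(\omega,h))-\min_{\Theta}\big(F(\cdot,D)+h\big)\Big].
$$

We write $\operatorname{err}_{\rm cvx}$ when the supremum is restricted to convex $h$. These quantities are assumed measurable in $\omega$.

**Definition 3.** For distributions $P,Q$ on the unit ball, let

$$
W(P,Q)=\sup\Big\{\int\varphi(\langle x,s\rangle)\,d(P-Q)(s):\ \|x\|\le1,\ \varphi\text{ is 1-Lipschitz}\Big\}.
$$

Always $W\le2$, so there is nothing to prove about $W$ when $\gamma$ exceeds a constant.

**Lemma 2.** If the summary is a distribution $Q$ and the decoder minimizes $F(\cdot,Q)+h$, then $\operatorname{err}(Q,D)\le2R\,W(D,Q)$ for every $\varphi$ and $R$.

*Proof.* The function $t\mapsto\varphi(Rt)/R$ is $1$-Lipschitz. Hence $|F(x,D)-F(x,Q)|\le R\,W(D,Q)$ on $\Theta$. Apply this at the minimizers of the two objectives. ∎

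If the decoder minimizes only approximately, its optimization error is added to this bound. For convex problems it may, for example, run ordinary ADMM on $Q$.

### 3.3 Multiplicative Weights

For a signed measure $P$ and a function $\psi$, write $P\psi=\int\psi\,dP$.

**Lemma 3** ([29, Theorem 2.2]). Let $X$ be a finite set with $\log|X|\le H$, and let $\eta=\sqrt{2H/T}$. Let $Q_1$ be uniform on $X$, and let $Q_{k+1}(s)\propto Q_k(s)e^{\eta\psi_k(s)}$, where the $\psi_k:X\to[-1,1]$ are arbitrary. Then every distribution $P$ on $X$ satisfies

$$
\frac1T\sum_{k=1}^T(P-Q_k)\psi_k\le\sqrt{2H/T}.
$$

We also use the Donsker–Varadhan inequality. For bounded $f$,

$$
\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^f. \tag{2}
$$

## 4 Algorithm

We give two algorithms. The first works in every dimension. The second precedes it with a projection, which removes the logarithmic factors in high dimension.

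### 4.1 Rényi differentially private multiscale release

Set

$$
J=\lceil\tfrac12\log_2(1/\gamma)\rceil,\quad \tau_j=2^{-j},\quad H=(p+1)\log(3/\gamma),\quad \rho_0=\frac{\rho}{J+1}.
$$

Fix a $\gamma$-net $X$ of the unit sphere of $\mathbb R^{p+1}$, contained in the sphere, with $\log|X|\le H$.

**Distances at each scale.** Let $Z\sim N(0,1)$ and $U\sim\mathrm{Unif}[-\frac12,\frac12]$ be independent. Define the smoothing operator

$$
K_j\chi(t)=\mathbb E\,\chi\big(t+\tau_j(Z+U)\big).
$$

Let $\mathcal C$ be the set of continuous $\chi:\mathbb R\to[-1,1]$ with $\int\chi^2\le4$. For distributions on $X$, put

$$
W_j(P,Q)=\sup_{\|x\|\le1,\ \chi\in\mathcal C}\int K_j\chi(\langle x,s\rangle)\,d(P-Q)(s).
$$

Since $\mathcal C=-\mathcal C$, this is a seminorm of $P-Q$.

**Random tests.** Independently draw $z\sim N(0,I_{p+1})$, $o\sim\mathrm{Unif}[0,1)$, and uniform signs $(\sigma_i)_{i\in\mathbb Z}$. Define

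$$
\psi(s)=\sigma_{\lfloor\langle z,s\rangle+o\rfloor}. \tag{3}
$$

This test gives random signs to parallel slabs of a random direction. Let $\nu_0$ be its law on the finite set $\{\pm1\}^X$.

> **Algorithm 1: Multiscale release**
>
> 1. Replace each $s_i$ by a nearest point of $X$ to $(s_i,\sqrt{1-\|s_i\|^2})$. Let $P$ be the resulting empirical distribution.
> 2. For $j=0,\dots,J$:
>    - Set $T_j=\lceil\tau_j^2n\sqrt{\rho_0H}\rceil$, $\ \beta_j=n\sqrt{\rho_0/(8T_j)}$ and $\eta_j=\sqrt{2H/T_j}$. Let $Q_1$ be uniform on $X$.
>    - For $k=1,\dots,T_j$, draw $\psi_k$ with probability proportional to $\nu_0(\psi)\exp\big(\beta_j(P-Q_k)\psi\big)$, and set $Q_{k+1}(s)\propto Q_k(s)e^{\eta_j\psi_k(s)}$.
>    - Let $Q^{(j)}=T_j^{-1}\sum_{k=1}^{T_j}Q_k$.
> 3. Let $\hat Q$ minimize $\sum_j\tau_jW_j(Q,Q^{(j)})$ over distributions $Q$ on $X$.
> 4. Output the distribution of the first $p$ coordinates under $\hat Q$.

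The inner loop is multiplicative weights with the exponential mechanism [10, 30]. It differs from the usual application in two ways. (i) The selected tests are not the queries to be answered, and no net of models is used. (ii) The fine scales receive few rounds with accurate selection, while the coarse scales receive many rounds with noisy selection.

**Theorem 1.** Algorithm 1 is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$.

*Proof.* Replacing a record changes $P\psi$ by at most $2/n$. Given the earlier draws, it therefore changes the probability of any value of $\psi_k$ by a factor of at most $e^{4\beta_j/n}$. By Lemma 1, each draw is zCDP with parameter $8\beta_j^2/n^2=\rho_0/T_j$. These parameters sum to $\rho$. The output is a function of the draws. ∎

**Theorem 2.** For every dataset $D$, the output $Q$ of Algorithm 1 satisfies

$$
\mathbb E\,W(D,Q)\le C\sqrt\gamma\,L^{3/2}.
$$

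Consequently, the expected supremum of the excess risk in (1), over all $1$-Lipschitz losses and all regularizers, is at most $CR\sqrt\gamma\,L^{3/2}$.

The proof uses two lemmas. The first shows that scale $j$ enters the error with weight $\tau_j$.

**Lemma 4.** For distributions on $X$,

$$
W(P,Q)\le4\tau_J+2\sum_{j=0}^J\tau_jW_j(P,Q).
$$

*Proof.* Let $\varphi$ be $1$-Lipschitz. Only its values on $[-1,1]$, up to an additive constant, matter. Subtract $\varphi(0)$, and extend linearly so that $\varphi$ vanishes outside $[-2,2]$. Then $\varphi$ is still $1$-Lipschitz, $|\varphi|\le1$, and $\int|\varphi'|\le4$.

For $j\ge1$, let $V_j=\tau_j(\sqrt3Z'+B/2)$, where $Z'$ is standard normal and $B$ is a uniform sign, both independent of everything else. Then $\mathbb E|V_j|\le2\tau_j$. The variable $Z+\sqrt3Z'$ has the law of $2Z$, and $U+B/2$ has the law of $2U$. Hence

$$
\tau_j(Z+U)+V_j\ \overset{d}{=}\ \tau_{j-1}(Z+U). \tag{4}
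$$

Define

$$
\chi_0=\frac\varphi2,\qquad \chi_j(t)=\frac{\varphi(t)-\mathbb E\varphi(t+V_j)}{2\tau_j}\quad(j\ge1).
$$

Clearly $\chi_0\in\mathcal C$. For $j\ge1$, the Lipschitz property gives $|\chi_j|\le1$. Also $\int|\varphi(t)-\varphi(t+v)|\,dt\le4|v|$, so $\int\chi_j^2\le\int|\chi_j|\le4$. Thus $\chi_j\in\mathcal C$.

By (4), $K_j\varphi-K_{j-1}\varphi=2\tau_jK_j\chi_j$. Telescoping gives

$$
K_J\varphi=2\sum_{j=0}^J\tau_jK_j\chi_j .
$$

Finally, $|\varphi-K_J\varphi|\le\tau_J\mathbb E|Z+U|\le2\tau_J$. Evaluate at $\langle x,s\rangle$ and integrate against $P-Q$. ∎

The second lemma shows that selection at scale $j$ costs $\tau_j^{-2}$, whatever the dimension.

**Lemma 5.** Let $P,Q$ be distributions on $X$. Draw $\psi$ with probability proportional to $\nu_0(\psi)e^{\beta(P-Q)\psi}$, where $\beta>0$. Then for every $j\ge0$,

$$
\mathbb E\,(P-Q)\psi\ge W_j(P,Q)-\frac5{\beta\tau_j^2}.
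$$

*Proof.* Fix $\|x\|\le1$ and $\chi\in\mathcal C$, and write $\tau=\tau_j$. Define another law $\nu$ for the test (3). Draw $z\sim N(x/\tau,I)$ and an independent uniform $o$. Given these, draw independent signs with

$$
\mathbb E[\sigma_i\mid z,o]=\chi\big(\tau(i+\tfrac12-o)\big).
$$

For fixed $t$, the variable $\lfloor t+o\rfloor+\frac12-o$ has the law of $t+U$. Every $s\in X$ is a unit vector, so $\tau\langle z,s\rangle$ has the law of $\langle x,s\rangle+\tau Z$. We obtain the exact identity

$$
\mathbb E_\nu\psi(s)=K_j\chi(\langle x,s\rangle)\qquad(s\in X). \tag{5}
$$

A sign with mean $a$ has relative entropy at most $a^2$ from a uniform sign. Data processing and the chain rule give

$$
\mathrm{KL}(\nu\|\nu_0)\le\frac{\|x\|^2}{2\tau^2}+\int_0^1\sum_{i\in\mathbb Z}\chi\big(\tau(i+\tfrac12-o)\big)^2do
\le\frac1{2\tau^2}+\frac4\tau\le\frac5{\tau^2}. \tag{6}
$$

The law in the statement has nonnegative relative entropy from $\nu_0$. This gives the first inequality below, and (2) gives the second:

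$$
\mathbb E(P-Q)\psi\ \ge\ \frac1\beta\log\mathbb E_{\nu_0}e^{\beta(P-Q)\psi}\ \ge\ \mathbb E_\nu(P-Q)\psi-\frac{\mathrm{KL}(\nu\|\nu_0)}\beta .
$$

Substitute (5) and (6), and take the supremum over $x$ and $\chi$. ∎

*Proof of Theorem 2.* Fix $j$. Apply Lemma 5 in each round, conditionally on $Q_k$. Convexity of $W_j$ and Lemma 3 give

$$
\mathbb E\,W_j(P,Q^{(j)})\le\sqrt{\frac{2H}{T_j}}+\frac{5\sqrt{8T_j}}{\tau_j^2n\sqrt{\rho_0}} .
$$

Let $T^*=\tau_j^2n\sqrt{\rho_0H}$. Since $\tau_j^2\ge\gamma/4$ and $H\ge J+1$, we have $T^*\ge\sqrt p/4\ge1/4$. Hence $T^*\le T_j\le5T^*$, and

$$
\tau_j\,\mathbb E\,W_j(P,Q^{(j)})\le\frac{34\,H^{1/4}}{(n\sqrt{\rho_0})^{1/2}}\le C\sqrt{\gamma L}. \tag{7}
$$

The right side does not depend on $j$.

The distribution $P$ is feasible in step 3. By the triangle inequality,

$$
\sum_j\tau_jW_j(P,\hat Q)\le2\sum_j\tau_jW_j(P,Q^{(j)}).
$$

Lemma 4 and (7) now give $\mathbb E\,W(P,\hat Q)\le4\sqrt\gamma+C(J+1)\sqrt{\gamma L}$. Rounding to $X$ adds at most $\gamma$, and dropping a coordinate does not increase $W$. The claim about excess risk follows from Lemma 2. ∎

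For $\epsilon\le1$ and $\delta\le1/e$, the choice $\rho=\epsilon^2/(9\log(1/\delta))$ gives an $(\epsilon,\delta)$-DP release with error $\tilde O(Rp^{1/4}/\sqrt{n\epsilon})$.

### 4.2 Rényi differentially private projected release

> **Algorithm 2: Projected release**
>
> 1. Add independent $N(0,2/(n^2\rho))$ noise to each entry of $\Sigma=\frac1n\sum_is_is_i^\top$, and symmetrize. Call the result $\Sigma+E$.
> 2. Let $\Pi$ be the projection onto the top $k=\lceil1/\gamma\rceil$ eigenvectors of $\Sigma+E$.
> 3. Run Algorithm 1 with budget $\rho/2$ on $\Pi s_1,\dots,\Pi s_n$, inside this $k$-dimensional subspace.

**Theorem 3.** Suppose $p\ge5L^6/\gamma$. Algorithm 2 is $\rho$-zCDP, and its output satisfies $\mathbb E\,W(D,Q)\le C\sqrt\gamma$.

*Proof.* The Frobenius sensitivity of $\Sigma$ is at most $\sqrt2/n$. So step 1 is $\rho/2$-zCDP, and privacy follows by composition.

Since $\operatorname{tr}\Sigma\le1$, the $(k+1)$-st eigenvalue of $\Sigma$ is at most $\gamma$. By Weyl's inequality, every unit vector $w$ with $\Pi w=0$ satisfies $w^\top\Sigma w\le\gamma+2\|E\|$. A $p\times p$ standard Gaussian matrix has expected norm at most $2\sqrt p$, so $\mathbb E\|E\|\le2\sqrt2\gamma$. By Cauchy–Schwarz,

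$$
\mathbb E\,W(D,\Pi D)\le\mathbb E\sup_{\|x\|\le1}\frac1n\sum_i|\langle(I-\Pi)x,s_i\rangle|\le\mathbb E\sqrt{\gamma+2\|E\|}\le3\sqrt\gamma .
$$

In step 3, the parameter $\gamma$ is replaced by $a\gamma$, where $a=\sqrt{2k/p}\le L^{-3}$. By Theorem 2, that step contributes at most $C\sqrt{a\gamma}\,(L+\log(1/a))^{3/2}\le C'\sqrt\gamma$. ∎

## 5 Optimality Results

In this section $\epsilon=\sqrt\rho\le1$, so that $\gamma=\sqrt p/(n\epsilon)$. The lower bounds apply to arbitrary summaries and decoders.

### 5.1 ERM models

We consider the hinge loss $(1-t)_+$ and the two losses used in [1]. These are the logistic loss $\log(1+e^{-t})$ and the huberized hinge loss

$$
\varphi_{\rm huber}(t)=\begin{cases}1-t,&t<1/2,\\ (3/2-t)^2/2,&1/2\le t\le3/2,\\ 0,&t>3/2.\end{cases}
$$

An accurate release determines differences of losses, in the following sense.

**Lemma 6.** Let $D$ belong to a fixed finite family of datasets. Let $\hat D=\hat D(\omega)$ minimize $\operatorname{err}(\omega,\cdot)$ over the family, and put $\Phi=F(\cdot,D)-F(\cdot,\hat D)$. Then

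$$
|\Phi(x)-\Phi(x')|\le4\operatorname{err}(\omega,D)\qquad(x,x'\in\Theta).
$$

The same holds with $\operatorname{err}_{\rm cvx}$ in place of $\operatorname{err}$ throughout, provided both losses are affine on the segment $[x',x]$.

*Proof.* Let $A=F(x,D)-F(x',D)$, and define $\hat A$ likewise for $\hat D$. We may assume $x\ne x'$. Set

$$
h\big(x'+t(x-x')\big)=-t(A+\hat A)/2
$$

for $t\in\{0,1\}$, and $h=\infty$ elsewhere. For the convex version, allow all $t\in[0,1]$.

Up to constants, the two regularized objectives equal $t(A-\hat A)/2$ and $-t(A-\hat A)/2$. Whichever $t$ the decoder returns, its two excess risks sum to $|A-\hat A|/2$. By the choice of $\hat D$, each is at most the error for $D$. ∎

### 5.2 A matching lower bound in high dimension

**Theorem 4.** Take the hinge loss and $R=3$, and suppose $p\ge112/\gamma$. For every $\rho$-zCDP release, some dataset satisfies

$$
\mathbb E\operatorname{err}_{\rm cvx}(\omega,D)\ge\sqrt\gamma/170 .
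$$

The hypothesis of Theorem 3 implies $p\ge112/\gamma$. Under that hypothesis the minimax error is therefore $\Theta(\sqrt\gamma)$, both for convex and for arbitrary regularizers.

*Proof.* Let $q=p-1$, $N=\lceil6/\gamma\rceil\le7/\gamma$ and $m=\lfloor n/N\rfloor$. Since $n\ge\sqrt p/\gamma\ge N$, we have $m/n\ge1/(2N)$.

Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm1/\sqrt q\}^q$. The dataset contains $m$ copies of each record $(1/2,v_i/2)$ and is padded with zero records. For $\|u\|\le1$,

$$
F((2,u),D)-F((2,0),D)=\frac m{2n}\sum_i(-\langle u,v_i\rangle)_+ .
$$

In particular, the loss is affine on the segment from $(2,0)$ to $(2,u)$.

Let $\hat v_1,\dots,\hat v_N$ describe the dataset $\hat D$ of Lemma 6. Let $\hat\Pi$ project onto their span, and put $w_i=v_i-\hat\Pi v_i$. For a unit vector $u$ with $\hat\Pi u=0$, apply Lemma 6 to $u$ and to $-u$ and add. This gives

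$$
\sum_i|\langle u,w_i\rangle|\le32N\operatorname{err}_{\rm cvx}.
$$

The maximum of the left side over such $u$ is the maximum of $\|\sum_i\pm w_i\|$ over all signs. Averaging the square over signs shows that this is at least $(\sum_i\|w_i\|^2)^{1/2}$. Since $\sum_i\|w_i\|^2\le N$,

$$
\operatorname{err}_{\rm cvx}\ge\frac{\sum_i\|w_i\|^2}{32N^{3/2}}. \tag{8}
$$

It remains to show that $\hat\Pi$ captures little of each $v_i$. Let $\Pi$ be a fixed projection of rank at most $N$, let $\xi$ be a uniform sign vector, and let $g$ be standard Gaussian. Then

$$
\mathbb Ee^{\|\Pi\xi\|^2/4}=\mathbb Ee^{\langle\Pi g,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{N/2}.
$$

Replacing $v_i$ by an independent copy changes $m$ records and makes $\hat\Pi$ independent of $v_i$. Apply (2) to the two output laws, with $f=q\|\hat\Pi v_i\|^2/4$. Use Lemma 1(4), and average over the data with Jensen's inequality. The result is

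$$
\mathbb E\|\hat\Pi v_i\|^2\le\frac{4\rho m^2+2N}q\le\frac{p/9+14/\gamma}{p/2}\le\frac12 .
$$

So $\mathbb E\|w_i\|^2\ge1/2$. By (8), the average error is at least $1/(64\sqrt N)\ge\sqrt\gamma/170$. ∎

### 5.3 Weighted $L_1$ penalties

The previous instance needs $p$ to exceed $1/\gamma$. We now need only polylogarithmic dimension, and we weaken the privacy requirement to the following condition.

**(P)** The mechanism is $(2,2\epsilon^2)$-RDP or $(\epsilon,1/n)$-DP.

Every $\rho$-zCDP mechanism satisfies (P).

**Theorem 5.** Take the hinge loss and $R=3$, and suppose $p\ge CL^4$. For every release satisfying (P), there are a dataset and a penalty $h(x)=\sum_i\lambda_i|x_i|$, with $\lambda_i\in\{0,1\}$, for which the expected excess risk is at least $c\sqrt\gamma/L^3$.

We first isolate the privacy argument. Set

$$
d=\lceil\log_2(1/\gamma)\rceil,\qquad N=2^d\in[1/\gamma,2/\gamma],\qquad q=p-d-1\ge p/2 .
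$$

For each $S\subseteq[d]$, independently draw $\mu_S$ uniformly from $[-1,1]^q$. Given the means, draw independent vectors $\xi_{S,1},\dots,\xi_{S,m}\in\{\pm1\}^q$ with independent coordinates and mean $\mu_S$. For $y\subseteq[d]$, define

$$
g_y=N^{-1/2}\sum_S(-1)^{|y\cap S|}\mu_S .
$$

**Lemma 7.** Suppose $m\le\sqrt q/(144\epsilon)$. Suppose each $\xi_{S,i}$ determines one record and all other records are fixed. If vectors $\hat u_y$ of norm at most $3$ are computed from the output of a mechanism satisfying (P), then

$$
\frac1N\sum_y\mathbb E\big[\|g_y\|-\langle g_y,\hat u_y\rangle\big]\ge\frac{\sqrt q}4 .
$$

*Proof.* We have $\mathbb E\|g_y\|^2=q/3$ and $\mathbb E\|g_y\|^4\le3(q/3)^2$. By Hölder's inequality, $\mathbb E\|g_y\|\ge\sqrt q/3$.

Put $\hat w_S=N^{-1/2}\sum_y(-1)^{|y\cap S|}\hat u_y$. This transform is orthogonal, so

$$
\sum_y\langle g_y,\hat u_y\rangle=\sum_S\langle\mu_S,\hat w_S\rangle,\qquad\sum_S\|\hat w_S\|^2\le9N .
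$$

Fix $S$ and a coordinate $l$, and let $f(a)=\mathbb E[\hat w_{S,l}\mid\mu_{S,l}=a]$. Differentiating the law of the signs gives

$$
(1-a^2)f'(a)=\mathbb E\Big[\hat w_{S,l}\sum_i(\xi_{S,i,l}-a)\Bigm|\mu_{S,l}=a\Big].
$$

Integrate by parts over $[-1,1]$ and sum over $l$. This yields the fingerprinting identity

$$
2\,\mathbb E\langle\mu_S,\hat w_S\rangle=\sum_{i=1}^m\mathbb E\langle\xi_{S,i}-\mu_S,\hat w_S\rangle. \tag{9}
$$

For neighbors $D,D'$ and a bounded function $Y$ of the output, (P) implies

$$
\mathbb E_DY\le\mathbb E_{D'}Y+3\epsilon(\mathbb E_{D'}Y^2)^{1/2}+\frac2n\sup|Y|. \tag{10}
$$

For RDP this is Cauchy–Schwarz, since the $\chi^2$-divergence is at most $e^{2\epsilon^2}-1\le9\epsilon^2$. For DP it follows by applying the definition to the positive and negative parts of $Y$.

Take $Y=\langle\xi_{S,i}-\mu_S,\hat w_S\rangle$, and obtain $D'$ by resampling $\xi_{S,i}$. Given the means, the output on $D'$ is independent of the original $\xi_{S,i}$. After averaging over the data, $Y$ therefore has mean zero under $D'$, and second moment at most $\mathbb E\|\hat w_S\|^2$. Also $|Y|\le6\sqrt{qN}\le6n\epsilon$, because $qN\le2p/\gamma=2\gamma n^2\epsilon^2$. Combining (9) and (10),

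$$
2\sum_S\mathbb E\langle\mu_S,\hat w_S\rangle\le m\sum_S\Big(3\epsilon\sqrt{\mathbb E\|\hat w_S\|^2}+12\epsilon\Big)\le21m\epsilon N .
$$

The average of $\mathbb E\langle g_y,\hat u_y\rangle$ is thus at most $12m\epsilon\le\sqrt q/12$. ∎

*Proof of Theorem 5.* Write $x=(x_0,x_1,\dots,x_d,u)$ with $u\in\mathbb R^q$. For $y\subseteq[d]$, let

$$
h_y(x)=\sum_{i\in[d]\setminus y}|x_i| .
$$

Fixed records will force the first $d+1$ coordinates to encode $y$. The random records will then produce a linear loss in $u$ whose direction is close to $-g_y$.

*Fixed records.* Let

$$
w_0=\tfrac12e_0,\qquad w_i=\big(\tfrac12-\tfrac1{8d}\big)e_0+\tfrac14e_i\quad(1\le i\le d).
$$

Whenever $\langle w,x\rangle\ge-2$, the pair of records $w,-w/2$ has total hinge loss $\frac32+\frac12|1-\langle w,x\rangle|$. This condition holds for each $w_i$ on $\Theta$ and at all points used below. Include $\lfloor n/4\rfloor$ pairs for $w_0$, and $\lfloor n/(16d)\rfloor$ pairs for each $w_i$ with $i\ge1$. For large $C$, these counts are at least $n/5$ and $n/(32d)$.

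*Random records.* Set

$$
r=\frac1{8d^2},\qquad m_0=\Big\lfloor\frac{\sqrt q}{144\epsilon(2d+1)}\Big\rfloor,\qquad m=(2d+1)m_0 .
$$

For large $C$, we have $m_0\ge1024(2d+1)$ and $m_0\ge c\gamma n/d$. For each $S$, assign the threshold $t=0$ to $m_0$ of the vectors $\xi_{S,i}$. Assign each threshold $t=1,\dots,d$ to $2m_0$ of them. A vector $\xi$ with threshold $t$ gives the record

$$
\Big(\frac{1+r(t-1/2)}2,\ -\frac{\mathbf 1_S}{8d},\ \frac{(-1)^tr\,\xi}{6\sqrt q}\Big).
$$

Its norm is less than $1$. There are $Nm\le n/32$ random records. Pad the dataset with zero records.

*Reduction to $u$.* Start from any $x\in\Theta$ and make the following changes in order. None of them increases $F+h_y$.

1. Set $x_0=2$. The pairs for $w_0$ decrease $F$ by at least $|x_0-2|/20$. The other pairs and the random records increase it by at most $(1/64+1/32)|x_0-2|$.
2. For $i\in y$, set $x_i=1/d$. The pairs for $w_i$ decrease $F$ by at least $|x_i-1/d|/(256d)$. The random records increase it by at most this amount.
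3. For $i\in[d]\setminus y$, set $x_i=0$. The penalty decreases by $|x_i|$, and $F$ is $1$-Lipschitz.

Call the resulting point $x^y(u)$. It lies in $\Theta$ when $\|u\|\le1$. For all $\|u\|\le3$, a random record has loss

$$
r\Big(|y\cap S|-t+\frac12-\frac{(-1)^t\langle\xi,u\rangle}{6\sqrt q}\Big)_+
$$

at $x^y(u)$. The last fraction has absolute value at most $1/2$. So this loss is affine in $u$ when $t\le|y\cap S|$, and is zero otherwise. Consequently,

$$
F(x^y(u),D)=F(x^y(0),D)-\kappa\langle G_y,u\rangle,
$$

where

$$
\kappa=\frac{rm_0\sqrt N}{6n\sqrt q},\qquad G_y=\frac1{m_0\sqrt N}\sum_{\text{records with }t\le|y\cap S|}(-1)^t\xi .
$$

Since $1+2\sum_{t=1}^j(-1)^t=(-1)^j$, the conditional mean of $G_y$ given the $\mu_S$ is $g_y$. Moreover,

$$
\mathbb E\|G_y-g_y\|^2\le q(2d+1)/m_0\le q/1024 .
$$

*Conclusion.* Let $\hat u_y$ be the $u$-part of $\hat x(\omega,h_y)$. Compare with the best point $x^y(u)$ having $\|u\|\le1$. The excess risk is at least

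$$
\kappa\big(\|G_y\|-\langle G_y,\hat u_y\rangle\big)\ge\kappa\big(\|g_y\|-\langle g_y,\hat u_y\rangle-4\|G_y-g_y\|\big).
$$

By Lemma 7, its average over $y$, the data and the mechanism is at least

$$
\frac{\kappa\sqrt q}8=\frac{rm_0\sqrt N}{48n}\ge\frac{c\sqrt\gamma}{d^3}.
$$

Some $y$ and some dataset attain at least this average, and $d\le2L$. ∎

### 5.4 Huberized SVM and logistic regression

Smoothing the hinge does not change the exponent. The logistic loss is analytic and allows a better exponent, but the gain disappears as the radius grows.

**Theorem 6.** Suppose $p\ge CL^4$.

(a) For the huberized hinge loss with $R=3$, every release satisfying (P) has $\sup_D\mathbb E\operatorname{err}\ge c\sqrt\gamma/L^3$.

(b) For the logistic loss with $R\ge1$, every release satisfying (P) has $\sup_D\mathbb E\operatorname{err}\ge c\,\gamma^{1/2+C/R}/L^2$.

(c) For the logistic loss with $R\ge1$, some $\rho$-zCDP release has $\sup_D\mathbb E\operatorname{err}\le CR^2L^{3/2}\gamma^{1/2+1/(7R)}$.

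*Proof.* See Appendix A. ∎

**Remark.** The results do not extend to general convex Lipschitz losses. Take $R=1$ and $M=e^{cp}$ unit vectors $x_j$ with pairwise inner products at most $1/2$. Let a record be a set $A\subseteq[M]$, with loss $\max_{j\in A}(\langle x,x_j\rangle-1/2)_+$. Then $2(F(x_j,D)-F(0,D))$ is the fraction of records containing $j$. By Lemma 6, a release with small constant error gives all $M$ one-way marginals. This requires $n=\tilde\Omega(\sqrt M)$ under $(1,o(1/n))$-DP [25].

## 6 Conclusions

For linear models, access to private data can be separated completely from the choice of regularizer. One synthetic dataset supports every penalty, every penalty coefficient and every subset of features. The optimal error is the square root of the error for one convex problem. This holds up to logarithms once the dimension is at least polylogarithmic in $1/\gamma$, and up to constants in high dimension.

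The algorithms maintain weights on an exponentially large net, so they establish what is statistically possible and are not practical solvers. We have not determined the rate in very low dimension, or the constant in the logistic exponent. Parts (a) and (b) of Theorem 6 use nonconvex regularizers, and smooth losses may admit better rates when only convex regularizers are allowed.

## Appendix A. Proof of Theorem 6

**A common reduction for (a) and (b).** Use $d,N,q$ and the random vectors of Section 5.3, with $m=\lfloor\sqrt q/(144\epsilon)\rfloor$. For large $C$, we have $m\ge256$ and $m\ge c\gamma n$. Each $\xi_{S,i}$ gives the record

$$
\Big(\frac12,\ \frac{\mathbf 1_S}{2\sqrt d},\ \frac{\xi_{S,i}}{2\sqrt q}\Big),
$$

and the remaining records are zero. Let $\hat D$ and $\Phi$ be as in Lemma 6, for the family of all choices of the sign vectors.

For a step size $r>0$, define

$$
x(o,y,u)=(2o,\ 2r\sqrt d\,\mathbf 1_y,\ 2u),\qquad\Phi_{o,y}(u)=\Phi(x(o,y,u)).
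$$

This point has norm at most $2|o|+2rd+2\|u\|$. Its inner product with the record above is $o+r|y\cap S|+\langle\xi_{S,i},u\rangle/\sqrt q$.

Suppose a signed measure $\Lambda$, of total variation $|\Lambda|$, satisfies

$$
\int\varphi'(o+rj)\,d\Lambda(o)=(-1)^j\qquad(j=0,\dots,d). \tag{11}
$$

Let $G_y=\frac1{m\sqrt N}\sum_{S,i}(-1)^{|y\cap S|}\xi_{S,i}$, and let $\hat G_y$ be the same expression for $\hat D$. Then

$$
\int\nabla\Phi_{o,y}(0)\,d\Lambda(o)=\frac{m\sqrt N}{n\sqrt q}(G_y-\hat G_y).
$$

Take $\hat u_y=\hat G_y/\|\hat G_y\|$, or zero if $\hat G_y=0$. Then $\|g_y\|-\langle g_y,\hat u_y\rangle\le2\|g_y-\hat G_y\|$. Also $\mathbb E\|g_y-G_y\|\le\sqrt{q/m}\le\sqrt q/16$. By Lemma 7, the average over $y$ of $\mathbb E\|G_y-\hat G_y\|$ is at least $\sqrt q/16$. Therefore

$$
|\Lambda|\cdot\mathbb E\sup_{y,\ o\in\operatorname{supp}\Lambda}\|\nabla\Phi_{o,y}(0)\|\ge\frac{m\sqrt N}{16n}\ge c\sqrt\gamma. \tag{12}
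$$

It remains to construct $\Lambda$ and to bound the gradients by the error.

**Part (a).** Take $r=1/(4d)$. For $t\le3/2$, we have $\varphi'(t)=-1+(t-1/2)_+$. So for $i,j\in\{0,\dots,d\}$,

$$
\varphi'\big(\tfrac12+r(j-i+\tfrac12)\big)-\varphi'\big(\tfrac12+r(j-i+\tfrac14)\big)=\tfrac r4\,\mathbf 1[j\ge i].
$$

Combine these identities with weight $4/r$ for $i=0$ and weight $8(-1)^i/r$ for $i\ge1$. This gives (11), with $|\Lambda|\le8(2d+1)/r$ and $|o|\le5/8$ on the support.

Every point $o+rj$ is at distance at least $r/4$ from both knots of $\varphi$. Hence $\Phi_{o,y}$ is a polynomial of degree at most two on $\|u\|\le r/4$, and the corresponding points $x(o,y,u)$ lie in $\Theta$. A central difference gives its gradient at zero exactly. By Lemma 6,

$$
\|\nabla\Phi_{o,y}(0)\|\le8\operatorname{err}/r .
$$

Now (12) gives $\mathbb E\operatorname{err}\ge c\sqrt\gamma/d^3$.

**Part (b).** Take $r=R/(12d)$, and define

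$$
b(t)=\frac1r\int_0^r\big[\varphi'(t+o)-\varphi'(t-o)\big]do=\int\varphi''(t+o)\,(1-|o|/r)_+\,do .
$$

The function $\varphi''$ is the logistic density, whose Fourier transform is $\pi\theta/\sinh(\pi\theta)\ge e^{-\pi|\theta|}$. Thus

$$
\hat b(\theta)=\frac{\pi\theta}{\sinh\pi\theta}\cdot r\Big(\frac{\sin(r\theta/2)}{r\theta/2}\Big)^2\ge0 .
$$

For real $a_0,\dots,a_d$, Fourier inversion and restriction to $|\theta|\le\pi/r$ give

$$
\sum_{i,j}a_ia_j\,b(r(j-i))=\frac1{2\pi}\int\hat b(\theta)\Big|\sum_ja_je^{\mathrm i rj\theta}\Big|^2d\theta\ge\frac4{\pi^2}e^{-\pi^2/r}\|a\|^2 .
$$

So the system $\sum_ia_i\,b(r(j-i))=(-1)^j$, $0\le j\le d$, has a solution with $\|a\|_1\le\frac{\pi^2}4(d+1)e^{\pi^2/r}$. By the first formula for $b$, this gives (11) with

$$
|\Lambda|\le5(d+1)e^{12\pi^2d/R}\le CL\gamma^{-C/R}.
$$

On the support of $\Lambda$ we have $|o|\le r(d+1)\le R/6$. Hence $x(o,y,u)\in\Theta$ whenever $\|u\|\le1/4$.

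The derivative $\varphi'(t)=-1/(1+e^t)$ is holomorphic and has modulus at most $1$ on $|\operatorname{Im}t|\le\pi/2$. Fix a unit vector $u$. The function $f(t)=\Phi_{o,y}(tu)-\Phi_{o,y}(0)$ is then holomorphic and bounded by $2$ on the unit disc. Its Taylor polynomial of degree $k$ is therefore within $4^{-k}$ of $f$ on $[-1/4,1/4]$. On that interval, $|f|\le4\operatorname{err}$ by Lemma 6.

Bernstein's inequality says that a polynomial of degree $k$ bounded by $M$ on $[-a,a]$ has derivative at most $kM/a$ in absolute value at zero. It follows that

$$
\|\nabla\Phi_{o,y}(0)\|\le4k\,(4\operatorname{err}+4^{-k}).
$$

Since $R\ge1$, we have $|\Lambda|\le e^{CL}$. Choose $k$ to be a sufficiently large constant multiple of $L$, rounded up, so that $4k4^{-k}|\Lambda|$ is at most half the right side of (12). Then

$$
\mathbb E\operatorname{err}\ge\frac{c\sqrt\gamma}{k|\Lambda|}\ge\frac{c'\gamma^{1/2+C/R}}{L^2}.
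$$

**Part (c).** Let $\varphi_R(t)=\varphi(Rt)$. Its derivative is holomorphic and bounded by $R$ inside the Bernstein ellipse with parameter $1+1/R$. By [31, Theorem 8.1], the $j$-th Chebyshev coefficient of $\varphi_R'$ has modulus at most $2R(1+1/R)^{-j}$.

Let $k=\lceil\frac14\log_3(1/\gamma)\rceil$. Keep the Chebyshev terms of degree below $k$ and integrate, obtaining a polynomial $g(t)=\sum_{j=1}^ka_jt^j$. The absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Using also $1+1/R\ge2^{1/R}$, we obtain

$$
\sum_j|a_j|\le R3^k\le3R\gamma^{-1/4},\qquad
\operatorname{Lip}_{[-1,1]}(\varphi_R-g)\le2R(R+1)(1+1/R)^{-k}\le4R^2\gamma^{1/(7R)} .
$$

The moment tensors $M_j=\frac1n\sum_is_i^{\otimes j}$, $1\le j\le k$, have joint sensitivity at most $2\sqrt k/n$. Release $\hat M_j$ by adding Gaussian noise of standard deviation $\sigma=2\sqrt k/(n\sqrt\rho)$ to every entry. This uses budget $\rho/2$. Use the other half to obtain $Q$ as in Theorem 2. For $\|x\|\le1$, define

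$$
\hat F(Rx)=\sum_{j=1}^ka_j\langle\hat M_j,x^{\otimes j}\rangle+\int(\varphi_R-g)(\langle x,s\rangle)\,dQ(s).
$$

The map $x\mapsto x^{\otimes j}$ is $j$-Lipschitz on the unit ball. The Sudakov–Fernique inequality therefore gives

$$
\mathbb E\sup_{\|x\|\le1}|\langle\hat M_j-M_j,x^{\otimes j}\rangle|\le2j\sigma\sqrt p .
$$

Combining the two sources of error,

$$
\mathbb E\sup_\Theta|\hat F-F(\cdot,D)|\le CRk^{3/2}\gamma^{3/4}+CR^2L^{3/2}\gamma^{1/2+1/(7R)} .
$$

The second term dominates up to a constant. A decoder that minimizes $\hat F+h$ has error at most twice the supremum on the left. ∎
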